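# First-Order Collapse at Finite Size: How Many Decoders a Discontinuous Transition Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a system be before its collapse is a first-order transition? We ask this of van Rooyen's fleet of decoders: $N$ exponential servers in which a job that misses its deadline $\theta$ stays queued and at once spawns $\mathrm{Poisson}(\alpha)$ uniformly routed jobs. A sharp first-order transition was anticipated as $N\to\infty$. For $0<\alpha<1$ we prove that the stationary order parameter can already jump at finite $N$. Every finite fleet loses stability at load $1-\alpha$. The loss is discontinuous for some deadline if and only if $p>2$, where $N$ explicitly correlated Brownian motions all stay positive until time $t$ with probability of order $t^{-p/2}$. One or two decoders never suffice. With sufficiently deep deadlines, the smallest discontinuous fleet has three decoders for $\alpha\le1/2$, four for $\alpha=2/3$, and asymptotically $(1-\alpha)^{-2}/[8\ln\frac1{1-\alpha}]$ as $\alpha\uparrow1$. When $p\le2$ the stability ratio diverges, with upper and lower exponents tending to $2-p$ as $\theta\to\infty$. At given $(\alpha,\theta)$, some finite fleet is discontinuous if and only if $\alpha(1+\theta)>1$, which is the mean-field cusp condition.

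## I. Introduction: The Size of a Phase Transition

*Problem statement.* Van Rooyen [1] models the metastable failures of distributed systems [2,3] by decoders whose uncertified output returns as load. With exogenous load $\ell_0$ and total load $x$, the mean-field closure is
$$
\ell_0=F(x),\qquad F(x)=x-\alpha x\,e^{-(1-x)\theta}.
$$
It has a fold when $\alpha(1+\theta)>1$. In simulations of $N$ decoders the lucid (bounded-backlog) state is metastable, with a lifetime that grows with $N$. Reference [1] therefore places the true first-order transition at $N=\infty$.

A finite fleet, however, has unbounded backlogs, so it has a sharp stability threshold of its own. What is the order of that transition? Must the stationary rate of certified output fall continuously to zero, or can it jump? If it can jump, how many decoders are needed?

*Answer and contribution.* It can jump, and three decoders can be enough. Table I lists the results. They concern the stochastic model itself, with $0<\alpha<1$ and no spawn latency, and use no closure. The exponent $p=p_N(\alpha)$ is defined in Sec. II C.

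**Table I.** Questions about a finite fleet and their answers.

| Question | Answer | Established in |
|---|---|---|
| Where is the transition? | At $\ell_0=1-\alpha$ | Prop. 1 |
| Given $(N,\alpha)$, is it first order for some $\theta$? | Exactly when $p>2$ | Prop. 2(a,b) |
| If $p\le2$, what is the critical exponent? | $2-p$, in the limit $\theta\to\infty$ | Prop. 2(c) |
| Given $(\alpha,\theta)$, is it first order for some $N$? | Exactly when $\alpha(1+\theta)>1$ | Prop. 3 |
| What is the least $N$, if $\theta$ is free? | At least 3, and exactly 3 for $\alpha\le1/2$ | Prop. 4 |

*Prior results.* In wetting and pinning models, a transition is first order when critical excursions have finite mean length [4]. We borrow that principle. Planar reflected walks with zero drift can be positive recurrent [5]. In Jackson networks, by contrast, three or more critically loaded queues empty simultaneously only finitely often [6]. Here a third critical queue can make the system stable.

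The closest dynamical results concern reflected Brownian particles pushed toward the wall by their mean local time. Baker, Hambly and Jettkant [7] show that the mean-field system breaks down above feedback strength one and has exponential steady states at strength one; see also [8]. Those steady states are the comparison profiles of Appendix E. The processes of [7] end at breakdown, whereas we need the stationary state of a delayed queue that continues through it.

We use the theory of exit times from cones [9,10] and the solution of the Bramson–Griffeath capture problem [11,12]. Replacing the leader of many walkers by a deterministic boundary, as in Appendix F, is an idea from that literature [13,14]. Positive association of self-exciting point processes, which underlies Appendix B, appears in [15].

*The route followed here.* Section II constructs the fleet, and Secs. III and IV state the results. Appendices A and B give the obstructions to a jump, Appendices C–E produce the jump, and Appendix F evaluates $p$.

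## II. Physical Framework

### A. The fleet

Each decoder is a first-come-first-served server of unit speed. Exogenous jobs, called *roots*, form a Poisson process of rate $N\ell_0$. To each root we attach its *cascade*, a Galton–Watson tree of potential jobs with $\mathrm{Poisson}(\alpha)$ offspring, $0<\alpha<1$. Every potential job has an independent uniform decoder and an independent $\mathrm{Exp}(1)$ service time. Generation $g$ is due $g\theta$ after the root, and simultaneous jobs queue in lexicographic order.

An arriving job is *certified* if its sojourn is at most $\theta$. It is served in either case. Roots always arrive. Any other job arrives if its parent arrived and was uncertified, and otherwise it is *cancelled*. This is the fleet of [1, Appendix D] with zero spawn latency.

The size $S$ and height $H$ of a cascade have exponential tails, with $\mathbb ES=(1-\alpha)^{-1}$ and $\mathbb ES^2=(1-\alpha)^{-3}$. We write $W_i(t)$ for the workload of decoder $i$ and $|w|=\max_i|w_i|$. Positive constants $c,C$ may change from line to line.

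The model is *monotone*. Adding cascades, raising initial workloads, or forcing cancelled jobs to arrive can only add arrivals and raise workloads and sojourns. This follows by induction over jobs in order of due time.

### B. The order parameter

Start empty at time $-t$, using only later roots, and let $t\to\infty$. The increasing limit is the *stationary regime*, in which workloads may be infinite. Let $x_{\rm u}$ and $x_{\rm c}$ be its rates of uncertified and certified arrivals per decoder, and put
$$
x=x_{\rm u}+x_{\rm c},\qquad SR=\frac{x_{\rm u}}{x_{\rm c}},\qquad \pi_0=\mathbb P(W_1(0)=0),\qquad \varepsilon=1-\alpha-\ell_0 .
$$
The stability ratio $SR$ is the order parameter of [1]. Counting roots that find their decoder idle gives $x_{\rm c}\ge\ell_0(1-e^{-\theta})\pi_0$.

If $\varepsilon>0$, all potential jobs together bring load $\ell_0/(1-\alpha)<1$. Workloads are then finite and $x=1-\pi_0$, by Loynes' theorem [17]. A job's fate is independent of its number of potential children, so $x=\ell_0+\alpha x_{\rm u}$. Hence
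$$
\varepsilon=(1-\alpha)\pi_0-\alpha x_{\rm c}. \tag{1}
$$
It follows that
$$
\pi_0\ge\varepsilon,\qquad 1+SR\asymp1/\pi_0\quad(\varepsilon\downarrow0). \tag{2}
$$
By monotonicity, $\pi_0$ decreases as $\varepsilon\downarrow0$.

**Definition 1 (Order of the transition).** The transition is *first order* if $\lim_{\varepsilon\downarrow0}\pi_0>0$, or equivalently if $SR$ stays bounded. Otherwise $SR\to\infty$, and the transition is *continuous*.

### C. The saturated fleet and its cone exponent

Let $X_j(t)+t$ be the work of all potential jobs due at decoder $j$ in $(0,t]$. Let $D_j(t)$ be the cancelled part of that work. Then
$$
W_j(t)=\max\Big\{W_j(0)+(X_j-D_j)(t),\ \sup_{0\le s\le t}\big[(X_j-D_j)(t)-(X_j-D_j)(s)\big]\Big\}. \tag{3}
$$
Setting $D=0$ defines the *saturated* workload $\bar W_j$.

To remove the delays, give each cascade an *epoch*, by default the due time of its last generation. Indexed by epoch, cascades again form a marked Poisson process. Let $X^{\rm b}_i(t)+t$ be the work addressed to $i$ by cascades with epoch in $(0,t]$. Let $W_i^{\rm b}$ be the workload of the *batch queue* driven by this Lévy process. Let $Q_i(t)$ be the work already due at $i$ from cascades with epoch after $t$. For equal initial workloads,
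$$
X_i(t)=X^{\rm b}_i(t)+Q_i(t)-Q_i(0),\qquad W_i\le\bar W_i\le W^{\rm b}_i+Q_i. \tag{4}
$$
The process $Q_i$ is stationary, and its supremum over a unit interval has all moments. Thus $\sup_{t\le u}Q_i(t)=o(\sqrt u)$ in every $L^k$.

If a cascade addresses work $U_i$ to decoder $i$, then
$$
\mathbb EU_iU_j=2\delta_{ij}\,\mathbb ES/N+\mathbb E[S(S-1)]/N^2.
$$
At $\varepsilon=0$, Donsker's theorem therefore gives, as $r\to\infty$ and jointly in $i$,
$$
\frac{X_i(r^2t)}r\Rightarrow B_i(t)=\sqrt2\,\beta_i(t)+\sqrt{\chi/N}\,\beta_0(t),\qquad \chi=(1-\alpha)^{-2}-1. \tag{5}
$$
Here $\beta_0,\dots,\beta_N$ are independent standard Brownian motions, and all moments of suprema over bounded intervals converge. The coordinates of $B$ have correlation $\rho=\chi/(2N+\chi)$.

**Definition 2 (Cone exponent).** The exponent $p=p_N(\alpha)$ is given by
$$
\mathbb P\big(1+B_i(s)>0\text{ for all }i\text{ and }s\le t\big)\sim Ct^{-p/2}. \tag{6}
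$$

A linear map turns $B$ into standard Brownian motion and the orthant into a convex cone. DeBlassie's theorem [9] gives (6), with $p$ the degree of the homogeneous positive harmonic function that vanishes on the boundary of this cone.

A *fresh start* uses only roots after time $0$. Its input is the stationary input conditioned on no cascade straddling $0$, an event of positive probability. Statements whose probability tends to one therefore transfer to a fresh start. So does (5), because the straddling cascades carry a total work with finite moments.

## III. Finite Fleets: Location and Order of the Collapse

**Proposition 1 (Location).** *For every $N$ and $\theta$, $SR$ is finite when $\ell_0<1-\alpha$. When $\ell_0>1-\alpha$, no job is certified in the stationary regime.*

The stationary transition thus lies on the recovery spinodal of [1]. In the first-order case, the certified rate is bounded away from zero as that line is approached and vanishes beyond it.

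**Proposition 2 (The cone criterion).** *Fix $N$ and $0<\alpha<1$.*

*(a) If $p\le2$, the transition is continuous for every $\theta$.*

*(b) If $p>2$, then for all sufficiently large $\theta$ it is first order, and $SR$ is finite even at $\ell_0=1-\alpha$.*

*(c) If $p\le2$ and $\delta>0$, then*
$$
2-p\ \le\ \liminf_{\varepsilon\downarrow0}\frac{\ln SR}{\ln(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\downarrow0}\frac{\ln SR}{\ln(1/\varepsilon)}\ \le\ 2-p+\delta.
$$
*The lower bound holds for every $\theta$, and the upper bound for all sufficiently large $\theta$.*

*Mechanism.* While every workload exceeds $\theta$, every arriving job is uncertified, and at critical load the workloads follow (5). Such an episode has infinite mean length when $p\le2$. Once one decoder empties, however, it certifies jobs and so cancels work addressed to all the others. With a deep deadline this usually drains the whole fleet. Recovery then waits only for the first of $N$ walkers to reach zero.

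**Proposition 3 (The cusp is exact).** *Fix $0<\alpha<1$ and $\theta>0$.*

*(a) If $\alpha(1+\theta)\le1$, the transition is continuous for every $N$. If the inequality is strict, $SR\asymp1/\varepsilon$.*

*(b) If $\alpha(1+\theta)>1$, then for all sufficiently large finite $N$ the transition is first order, and $SR$ is finite even at $\ell_0=1-\alpha$.*

*Mechanism.* A critical M/M/1 queue certifies $\theta$ jobs per unit of idle time. Each certification cancels $\alpha/(1-\alpha)$ descendants on average. In a large fleet, one unit of lost service therefore removes about
$$
\kappa=\frac{\alpha\theta}{1-\alpha}
$$
units of future work. The cusp is the line $\kappa=1$.

## IV. Application: The Smallest First-Order Fleet

Let $N_*(\alpha)$ be the least $N$ whose transition is first order for some deadline. By Proposition 2, it is the least $N$ with $p_N(\alpha)>2$.

**Proposition 4 (Minimal size).** *For every $0<\alpha<1$ we have $3\le N_*(\alpha)<\infty$. Moreover,*
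$$
N_*(\alpha)=3\ \text{ for }\alpha\le\tfrac12,\qquad N_*(\tfrac23)=4,\qquad N_*(\alpha)\sim\frac{(1-\alpha)^{-2}}{8\ln\frac1{1-\alpha}}\ \text{ as }\alpha\uparrow1 .
$$

Take $\alpha=1/2$, the value in the fleet simulations of [1]. One decoder has critical exponent $1$. For two decoders, the exponent in the deep-deadline limit is
$$
2-\frac{\pi}{\arccos(-3/7)}\approx0.44 .
$$
For three decoders with a sufficiently deep deadline, $SR$ stays bounded up to the threshold.

## V. Conclusion: First Passage as the Criterion for a Jump

A discontinuous collapse does not require the fleet limit. Within the parameter space $(N,\alpha,\theta)$ with $\alpha<1$, we have determined two projections of the first-order region exactly. Eliminating $\theta$ gives $p_N(\alpha)>2$, and eliminating $N$ gives $\alpha(1+\theta)>1$.

*Practical consequence.* Even the exact stationary value of $SR$ may stay bounded as a three-decoder fleet approaches its threshold. The duration of congestion still shows the critical point. In the cases of Propositions 2(b) and 3(b), at $\varepsilon=0$, all workloads have exceeded $\theta$ throughout the last $u$ time units with probability at least $cu^{1-p/2}$ (Appendix A).

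*Open program.* We do not locate the boundary of the first-order region in all three parameters. The required $\theta$ and $N$ are not explicit, and the width of the critical window is not estimated. Proposition 2(c) only bounds the exponent at a fixed deadline.

## Appendix A: Long Collapses

This appendix proves Proposition 1, Proposition 2(a), and the lower bound in Proposition 2(c).

*A return-time inequality.* Let $h(k)$ be the probability that, after an empty fresh start, $\min_iW_i>\theta$ throughout $[1,k]$. In the stationary regime the events
$$
\mathcal B_k=\{W_1(-k)\le\theta,\ \ \min_iW_i>\theta\text{ on }[-k+1,0]\},\qquad k\ge1,
$$
are disjoint. An empty fresh start at $-k$ is independent of $W_1(-k)$ and is dominated by the stationary regime. Thus $\mathbb P(\mathcal B_k)\ge\mathbb P(W_1(0)\le\theta)\,h(k)$, and
$$
\pi_0\le\mathbb P(W_1(0)\le\theta)\le\Big(\sum_{k\ge1}h(k)\Big)^{-1}. \tag{A1}
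$$

For a fresh start put $g_u(y)=\mathbb P(y+X_i(t)>0\text{ for all }i\text{ and }t\le u)$. With probability $c_y>0$, every decoder receives in $(0,1]$ a root with service time above $\theta+y+1$. Discard the descendants pending at time $1$, which only lowers workloads. No job of a later cascade is cancelled while all workloads remain above $\theta$. Therefore
$$
h(k)\ge c_y\,g_k(y). \tag{A2}
$$

*Location.* If $\varepsilon<0$, then $X_i(t)/t\to-\varepsilon/(1-\alpha)>0$, so $\inf_ug_u(y)>0$ for large $y$. By (A1) and (A2), almost surely $W_1>\theta$ at all rational times. A certified arrival requires $W_1<\theta$ on an interval just before it, so there is none. The case $\varepsilon>0$ follows from $\pi_0\ge\varepsilon$.

*Survival at $\varepsilon=0$.* By (5) there is $y_0\ge2$ such that, for every $y\ge y_0$, the following has probability at least $c$: each $y+X_i$ stays positive on $[0,y^2]$ and ends above $2y$. Keeping only new roots afterwards gives $g_u(y)\ge c\,g_u(2y)$. Iteration yields
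$$
g_u(y)\le Cy^Cg_u(y_0)\qquad(y\ge y_0).
$$
Let $Z$ be the total work of the cascades straddling $0$. It has all moments and is independent of the later roots. The stationary batch process $X_i^{\rm b}$ is at most $Z$ plus the fresh process $X_i$. Hence
$$
\mathbb P(y_0+X_i^{\rm b}(t)>0\text{ for all }i,\ t\le u)\le\mathbb E\,g_u(y_0+Z)\le Cg_u(y_0). \tag{A3}
$$

We use the following result of Denisov and Wachtel [10, Theorem 1 and Corollary 2]. A centered random walk with identity covariance and all moments stays in a convex cone for $n$ steps with probability $\sim Cn^{-p/2}$, where $p$ is the Brownian exponent. The constant is positive if, with positive probability, the walk can go arbitrarily far into a fixed interior subcone without exiting.

The process $X^{\rm b}$ decreases between jumps. Its values just before jumps form a centered random walk with covariance proportional to that of $B$. This walk can make arbitrarily large steps near the diagonal, so the theorem applies after a linear map. With positive probability the first jump occurs before time $1$. The next $\lceil2Nu\rceil$ jumps take less than time $u$ with probability at most $e^{-cu}$. So the left side of (A3) is at least $cu^{-p/2}$, and (A2) gives
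$$
h(k)\ge ck^{-p/2}\qquad(\varepsilon=0). \tag{A4}
$$
Summing $\mathbb P(\mathcal B_k)$ over $k\ge u+1$ gives the bound quoted in Sec. V.

*Approach to the threshold.* Write $h_\varepsilon$ to display the load. For fixed $k$, $h_\varepsilon(k)\to h_0(k)$, because the inputs on $(0,k]$ converge in total variation. If $p\le2$, then (A1), (A4) and Fatou's lemma give $\pi_0\to0$.

Now take $k=\lfloor\varepsilon^{-2}\rfloor$. On $(0,k]$, each fixed moment of the likelihood ratio of the critical Poisson input to the subcritical one is $e^{O(k\varepsilon^2)}=O(1)$. Hölder's inequality gives $h_\varepsilon(k)\ge c\,h_0(k)^a$ for any fixed $a>1$. Since $h$ is nonincreasing,
$$
1/\pi_0\ge k\,h_\varepsilon(k)\ge c\,\varepsilon^{-2+ap}.
$$
Use (2) and let $a\downarrow1$. ∎

## Appendix B: Continuity up to the Cusp

Let $\varepsilon>0$. At decoder 1, let $a(w)$ be the rate of arrivals that find more than $w$ work ahead of them. Let $s(w)$ be the rate of arrivals with sojourn above $w$.

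A job's own service time is exponential and independent of the work ahead, so $-s'=s-a$ almost everywhere. By memorylessness, the mean work that a job deposits above level $w$ equals the probability that its sojourn exceeds $w$. Work above $w$ drains at rate $\mathbb P(W_1>w)$. Rate conservation [17] therefore gives $s(w)=\mathbb P(W_1>w)$.

Increasing square-integrable functions of a Poisson process are nonnegatively correlated [16, Theorem 20.4]. Apply this to the number of arrivals in $(0,\delta]$ and the indicator of $W_1(0)>w+\delta$. On that event all these arrivals find more than $w$ work, so
$$
\delta\,a(w)\ge\delta x\,s(w+\delta).
$$
Letting $\delta\downarrow0$ gives $-s'\le(1-x)s$. Since $s(0)=x$, we obtain $x_{\rm u}=s(\theta)\ge xe^{-(1-x)\theta}$. Consequently $\ell_0\le F(x)$, that is,
$$
\varepsilon\ge F(1)-F(1-\pi_0).
$$
On $[0,1)$ we have $F'>1-\alpha(1+\theta)$. If $\alpha(1+\theta)\le1$, then $F$ is strictly increasing and $\pi_0\to0$. If the inequality is strict, then $\pi_0\le C\varepsilon$. With (2), this proves Proposition 3(a). ∎

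## Appendix C: From Contraction to Idleness

Let $0\le\varepsilon\le(1-\alpha)/2$, and obtain the cascades by thinning those of the critical input. After a fresh start, call a time $n\theta$, with $n\ge1$ an integer, *quiet* if no critical cascade rooted by then has a later potential job. A quiet stopping time is again a fresh start.

Let $Z_n$ be the number of periods of length $\theta$ still needed by the cascades rooted up to time $n\theta$. Then $Z_n=\max(Z_{n-1}-1,\zeta_n)$, where the $\zeta_n$ are i.i.d. with exponential tails and $\mathbb P(\zeta_n=0)>0$. For small $a>0$,
$$
\mathbb E[e^{aZ_n}\mid Z_{n-1}]\le e^{-a}e^{aZ_{n-1}}+C.
$$
So the wait from any deterministic time to the next quiet time has a uniformly exponential tail. In particular, the largest gap before time $u$ is $O(\ln u)$ in probability.

Let $\sigma_u$ be the first quiet time after $u\ge1$. The exponential tail, (4) and the moment bounds for the centered Lévy process give, uniformly in $\varepsilon$,
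$$
\mathbb E\sup_{t\le\sigma_u}\Big|X_i(t)+\frac{\varepsilon t}{1-\alpha}\Big|^k\le C_ku^{k/2}. \tag{C1}
$$

**Lemma 1 (Contraction criterion).** *Let $\|\cdot\|$ be a function with $|w|/N\le\|w\|\le|w|$. Let $1\le q\le2$ and $M\ge1$. Suppose every fresh start with $\|W(0)\|=R\ge R_0$ admits a quiet stopping time $\sigma$ such that*
$$
\mathbb E\|W(\sigma)\|^q\le R^q/2,\qquad \mathbb E\sigma\le MR^q.
$$
*Then $\pi_0\ge c/M$, where $c$ does not depend on $\varepsilon$ or $M$.*

*Proof.* Iterating the hypothesis, the mean time to reach $\|W\|<R_0$ at a quiet time is at most $2MR^q$.

Fix a multiple $t_1$ of $\theta$ exceeding $NR_0$. From such a state, wait for the first quiet time at least $t_1$ later. With probability at least $e^{-Nt_1}$, no critical root appears and the fleet is then empty. In any case, the duration of this attempt and the final workload have bounded second moments.

Repeating these two stages shows that the mean time between empty quiet times is at most $CM$. Each such cycle contains mean idle time at least $\theta e^{-N\theta}$ at decoder 1. By the renewal-reward theorem, the long-run idle fraction from an empty start is at least $c/M$. This fraction equals $\pi_0$, because $\mathbb P(W_1(t)=0)\downarrow\pi_0$. ∎

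## Appendix D: Deep Deadlines

### 1. One empty decoder cancels work everywhere

**Lemma 2 (Deep-deadline gain).** *Let $\varepsilon=0$ and $|W(0)|\le R$. Let $t_i$ be the time at which $X_i^{\rm b}$ hits $-2R$. There is $c_0=c_0(N,\alpha)>0$ such that the following holds for each sufficiently large fixed $\theta$. With probability tending to one as $R\to\infty$, there is a nondecreasing right-continuous step function $G$, with $G(0)=0$, satisfying*
$$
G(t_i+\theta)\ge c_0\theta R,\qquad D_j(t)-D_j(s)\ge G(t)-G(s)-\frac R{16}\quad\text{for all }j\text{ and }s\le t.
$$

*Proof.* We may work with the stationary input.

*Trials.* Start $W_i^{\rm b}$ from $R$. Let $\tau_0$ be its first zero, and let $\tau_{k+1}$ be its first zero at or after $\tau_k+\theta^2$. These times are finite because the batch queue is critical. The portions of the input with epochs in $(\tau_k,\tau_{k+1}]$ are i.i.d. after shifting.

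The law of $X^{\rm b}$ does not depend on $\theta$. By Doob's inequality, the mean idle time in a portion is at most $C_0\theta$, with $C_0$ independent of $\theta$. The total idle time before $t_i$ is $R$. Hence, with $n=\lfloor R/(2C_0\theta)\rfloor$, we have $\tau_n<t_i$ with probability tending to one.

*Rewards.* By (4), $W_i(\tau_k)\le Q_i(\tau_k)$. Restart the saturated queue at $\tau_k$ from this level. Consider the roots it certifies among those arriving in $(\tau_k,\tau_k+\theta^2]$. Let $Y_{kj}$ be the work of their children addressed to $j$. By monotonicity, all this work is cancelled in the true fleet.

The reward $Y_{kj}$ is a fixed function of the portions $k,k+1,\dots$, so it is stationary and ergodic in $k$. By the Mecke formula [16], its mean is
$$
\bar y=\frac{\alpha(1-\alpha)}N\int_0^{\theta^2}\mathbb P(V(t)+\xi\le\theta)\,dt
$$
for every $j$. Here $V$ is the saturated workload started from $Q_i(0)$, and $\xi$ is an independent service time.

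*Size of the mean.* The mean of $Q_i(t)$ is $a\theta$, with $a$ independent of $\theta$. Its $k$th cumulant is at most $N\theta\,\mathbb E[HU_i^k]$, so its sixth central moment is $O(\theta^3)$. Its variation over a unit interval is bounded by the work due plus the batch work in that interval. Both have third moments bounded uniformly in $\theta$.

A union bound over $O(\theta^2)$ unit intervals now gives
$$
\sup_{t\le\theta^2}|Q_i(t)-a\theta|=o(\theta)\quad\text{in probability as }\theta\to\infty .
$$
By (4), $V(\theta^2\cdot)/\theta$ converges to a reflected Brownian motion started from $a$. Therefore $\bar y\ge c_1\theta^2$ for large $\theta$, with $c_1>0$ independent of $\theta$.

*The function $G$.* Put $G(t)=\bar y\,\#\{k<n:\tau_k+\theta^2+\theta\le t\}$. Then $G(t_i+\theta)=n\bar y\ge c_0\theta R$.

The work $Y_{kj}$ is due in $(\tau_k+\theta,\tau_k+\theta^2+\theta]$, and these intervals are disjoint. The trials counted by $G(t)-G(s)$ are consecutive, and all but the first have their interval inside $(s,t]$. Finally, the ergodic theorem gives
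$$
\max_{l\le n}\Big|\sum_{k<l}Y_{kj}-l\bar y\Big|=o(R)\quad\text{in probability}.
$$
This proves the increment bound. ∎

### 2. Contraction at the critical load

Let $\varepsilon=0$, and fix $q\in[1,2]$ with $q<p$. For the Brownian motion (5), let $\mathcal E$ be the event that

- $B_i(t)<-2$ for some $i$ and some $t\le T$; and
- $B_j(t)-B_j(s)<\frac1{16}+L(t-s)$ for all $j$ and $0\le s\le t\le T+1$.

For $L=L(T)$ large, (6) gives $\mathbb P(\mathcal E^c)\le CT^{-p/2}$. Hölder's inequality with $1<a<p/q$ then gives
$$
\mathbb E\Big[\big(1+2\max_{t\le T+1}|B(t)|\big)^q;\ \mathcal E^c\Big]\le CT^{q/2-p/(2a)}<\tfrac14 \tag{D1}
$$
for large $T$. Fix such $T$ and $L$, which do not depend on $\theta$. Take $\theta$ large enough for Lemma 2 and for $c_0\theta>1+L(T+1)$.

Start fresh with $|W(0)|=R$. Suppose that, after scaling space by $R$ and time by $R^2$, $X^{\rm b}$ satisfies the first condition of $\mathcal E$ and $X$ the second. Suppose also that the conclusion of Lemma 2 holds for every $i$.

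Choose $i$ with $t_i\le TR^2$, and let $t^*$ maximize $G(t)-Lt/R$ on $[0,TR^2+\theta]$. For large $R$ the maximum is at least $R$. Also $G(t^*)-G(s)\ge L(t^*-s)/R$ for every $s\le t^*$. Both terms of (3) are therefore at most $R/8$ at time $t^*$, for every $j$.

With probability tending to one, the next quiet time follows within $o(R^2)$. The second condition of $\mathcal E$ then gives $|W|\le R/4$ at that time.

Let $\sigma$ be the first quiet time at which $|W|\le R/4$ or $t\ge(T+1)R^2$. In all cases $|W(\sigma)|\le R+2\sup_{t\le\sigma}|X(t)|$. The event $\mathcal E$ is open in the uniform topology, so (5), (C1) and (D1) give, for large $R$,
$$
\mathbb E|W(\sigma)|^q\le(R/4)^q+R^q/4\le R^q/2,\qquad \mathbb E\sigma\le CR^2. \tag{D2}
$$
If $p>2$, take $q=2$. Lemma 1 gives $\pi_0>0$ at $\varepsilon=0$, and monotonicity proves Proposition 2(b).

### 3. The upper exponent

If $p\le1$, the upper bound in Proposition 2(c) follows from (2). Otherwise take $q\in[1,p)$ with $q>p-\delta$, and take $\theta$ as above. Let $C_1$ be a large constant.

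For $R\le C_1/\varepsilon$, use the stopping time of the critical fleet, which dominates the subcritical one. Then (D2) holds, and $\mathbb E\sigma\le C\varepsilon^{q-2}R^q$.

For $R>C_1/\varepsilon$, use the first quiet time after $R/\varepsilon$. By then the drift has absorbed the initial workload. Equations (3) and (C1) give
$$
\mathbb E|W(\sigma)|^2\le CR/\varepsilon\le CR^2/C_1,
$$
with $C$ independent of $C_1$. For large $C_1$, Jensen's inequality gives the required contraction. Also $\mathbb E\sigma\le CR/\varepsilon\le C\varepsilon^{q-2}R^q$.

Lemma 1 yields $\pi_0\ge c\,\varepsilon^{2-q}$, which completes Proposition 2(c). ∎

## Appendix E: Large Fleets above the Cusp

Throughout this appendix $\varepsilon=0$, $\theta$ is fixed, and $\kappa>1$. Choose $\eta\in(0,1)$ with $\kappa'=(1-\eta)^4\kappa>1$.

### 1. Cancelled work per unit of idle time

Let $A$ be a set of decoders. Call a potential job at $i\in A$ *eligible* if it is the only job of its cascade addressed to $i$ and none of its ancestors is addressed to $A$. Distinct eligible jobs have disjoint sets of descendants.

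**Lemma 3 (Sharp gain).** *There is $\eta_1\in(0,1)$ such that the following holds for all large $N$. Let $|A|\le\eta_1N$, $i\in A$, $j\ne i$ and $y\ge0$. Run the saturated queue at $i$ on $(0,r^2]$ from level $yr$, and let $I$ be its idle time. Let $V$ be the work due at $j$ by time $r^2$ that descends from eligible jobs certified in this run. Then, for every $\delta>0$,*
$$
\mathbb P\big(V\ge(1-\eta)\kappa I/N-\delta r\big)\to1\qquad(r\to\infty).
$$

*Proof.* Keep only the cascades that visit $i$, and take as epoch the due time of their last job at $i$. Equation (4) still holds. Now $Q_i(t)\ne0$ requires a cascade with two jobs at $i$, so
$$
\mathbb P(Q_i(t)\ne0)\le N\theta\,\mathbb E[HS^2]/N^2=O(1/N).
$$

Define the *value* of an eligible job as the work of its descendants addressed to $j$. Let $\Pi$ be the number of ancestor–descendant pairs in a cascade, so that $\mathbb E\Pi=\sum_gg\alpha^g=\alpha/(1-\alpha)^2$. Value is offered at $i$ at a rate
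$$
\nu\ge\frac{1-\alpha}N\,\mathbb E\big[\Pi(1-\eta_1)^S\big]\ge\Big(1-\frac\eta2\Big)\frac{\alpha}{(1-\alpha)N},
$$
provided $\eta_1$ is small.

Cut the batch queue into cycles at the ends of its busy periods. Let the reward of a cycle be the value of the eligible jobs arriving in it at times $t$ with $W_i^{\rm b}(t)\le\theta$ and $Q_i(t)=0$. By (4), these jobs are certified in the saturated queue. The rewards are stationary and ergodic, as in Lemma 2. Since $Q_i(t)$ depends only on epochs after $t$, the Mecke formula gives the mean reward
$$
\nu\;\mathbb P(Q_i(0)=0)\;\mathbb E\int_{\rm cycle}\big(1-e^{-(\theta-W_i^{\rm b}(t))^+}\big)\,dt. \tag{E1}
$$

As $N\to\infty$, the batch queue converges to the critical M/M/1 queue, in total variation on bounded time intervals. Its mean idle time per cycle tends to $1$. In the limiting queue, the last factor of (E1) is the mean number of certified jobs per cycle. For each $n\ge0$, on average one arrival per cycle finds $n$ jobs. This factor is therefore
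$$
\sum_{n\ge0}\mathbb P(\mathrm{Poisson}(\theta)\ge n+1)=\theta.
$$
By Fatou's lemma, the ratio of mean reward to mean idle time exceeds $(1-\eta)\kappa/N$ for large $N$.

Fix such an $N$ and apply the ergodic theorem. The batch idle time is $O(r)$ in probability, and it differs from $I$ by $o(r)$. Descendants due after $r^2$ belong to cascades straddling $r^2$, whose total work is tight. ∎

### 2. An admissible drift schedule

Let $b$ be Brownian motion with variance $2$ per unit time. Put $m=-\min_{[0,1]}b$, so that $\mathbb Em^2=2$. The function
$$
\varphi(y)=\mathbb E\,(m\wedge K-y-1/K)^+
$$
is nonincreasing and vanishes for $y\ge K$. Moreover $\int_0^\infty\varphi\to1$ as $K\to\infty$.

Fix $K\ge1$ and $0<d_*\le\eta_1/(4K)$ such that $\gamma=\kappa'e^{-Kd_*}\int_0^\infty\varphi>1$. If $Y$ is stochastically below an exponential variable of rate $d\le d_*$, then
$$
\kappa'\,\mathbb E\varphi(Y)\ge\gamma d. \tag{E2}
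$$
Fix $z$ with $e^{-d_*(z/2-1)}<\min(\eta,\eta_1)/4$. Let $Y$ start at $z$, be driven by $b$ with drift $-d_k$ on $[k,k+1]$, and be reflected at $0$. We claim that there is a schedule $0=d_0<d_1\le d_2\le\cdots$, eventually equal to $d_*$, with
$$
d_k\le\kappa'\,\mathbb E\varphi(Y(k))\qquad(k\ge1). \tag{E3}
$$

The variable $Y(1)$ has positive density at $0$ and a Gaussian tail. It is therefore stochastically below $\mathrm{Exp}(d_1)$ for small $d_1$. This law is stationary for drift $-d_1$, so the constant continuation $d_k=d_1$ satisfies (E3).

Suppose a schedule satisfies (E3) and is eventually equal to $d<d_*$. Then $Y(k)\Rightarrow\mathrm{Exp}(d)$. By (E2), from some time on the right side of (E3) exceeds $\sqrt\gamma\,d$. Raise the schedule from that time on to $\min(\sqrt\gamma\,d,d_*)$. This only lowers $Y$, so (E3) persists. Finitely many such steps reach $d_*$.

Comparison with the stationary process of drift $-d_*$ also gives, for all $k$,
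$$
\mathbb P(Y(k)\le K)\le Kd_*+e^{-d_*z}\le\eta_1/2. \tag{E4}
$$
None of these choices depends on $N$.

### 3. The fleet follows the schedule

Let $n=\lceil(1-\eta)N\rceil$. Define $\|w\|$ as the larger of $|w|/N$ and the $n$th smallest coordinate of $w$. Start fresh with $\|W(0)\|=R$, and choose a set $\mathcal G$ of $n$ decoders with workload at most $R$.

Measure work in units of $r=R/z$ and time in units of $r^2$. For fixed $N$ and $R\to\infty$, couple the input with the limit (5). Let the independent processes $Y_i$ follow the schedule, driven by $b_i=\sqrt2\beta_i$. Start them from $z$ for $i\in\mathcal G$ and from $Nz$ otherwise, so that $W_i(0)\le Y_i(0)$. Put
$$
m_{ik}=b_i(k)-\min_{[k,k+1]}b_i,\qquad J_{ik}=\big(m_{ik}\wedge K-Y_i(k)-1/K\big)^+,\qquad \delta=\min\Big(\frac{\eta d_1}2,\frac1{8K}\Big).
$$

Consider the following conditions.

1. For $0\le k<N^2$ and all $i$, the increments of $X_i$ and $b_i$ from time $k$ differ by at most $\delta$ on $[k,k+1]$.
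2. For $1\le k<N^2$, the set $A_k=\{i\in\mathcal G:Y_i(k)\le K\}$ has at most $\eta_1N$ elements.
3. For $1\le k<N^2$, $\sum_{i\in\mathcal G}J_{ik}\ge K+(1-\eta)^2N\,\mathbb E\varphi(Y(k))$.
4. At least $n$ of the $Y_i(N^2)$ are below $z/2-1$, and all are below $Nz/2-1$.

As $R\to\infty$, the probability that some condition fails has upper limit at most $CN^2e^{-cN}$. For condition 1, the common noise has variance $\chi/N$. Conditions 2 and 3 follow from Hoeffding's inequality, using (E4) and $\mathbb EJ_{ik}=\mathbb E\varphi(Y(k))\ge d_1/\kappa'$.

For condition 4, the accumulated drift is $d_*N^2-O(1)$. Except with probability $e^{-cN^2}$, each $Y_i$ has therefore merged with its copy started from $0$. That copy converges in law to $\mathrm{Exp}(d_*)$ and has a uniformly exponential tail. Hoeffding's inequality and a union bound give the claim.

With probability tending to one, Lemma 3 also holds with tolerance $\delta/N$ for all steps $k<N^2$, all admissible $A,i,j$, and all levels $y\le K+1$ that are multiples of $1/(4K)$. These are finitely many cases.

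On all these events we prove by induction that
$$
W_j(k)\le Y_j(k)+\frac1{2K}\qquad\text{for all }j\text{ and }1\le k\le N^2. \tag{E5}
$$
For $k=1$ this follows from condition 1 and $d_0=0$.

Assume (E5) at time $k$. For $i\in A_k$, restart the saturated queue from the right side of (E5), rounded up to a multiple of $1/(4K)$. By condition 1, it idles for at least $J_{ik}$ during the step. A job certified there is certified or cancelled in the true fleet, so its descendants are cancelled.

Sum Lemma 3 over $i\in A_k\setminus\{j\}$. Eligibility prevents double counting. Also $J_{jk}\le K$, and $J_{ik}=0$ for $i\in\mathcal G\setminus A_k$. Condition 3 and (E3) give
$$
D_j(k+1)-D_j(k)\ge(1-\eta)^3\kappa\,\mathbb E\varphi(Y(k))-\delta\ge\frac{d_k}{1-\eta}-\delta\ge d_k+\delta .
$$
Write $\Delta b=b_j(k+1)-b_j(k)$. The reflection formula (3) gives
$$
W_j(k+1)\le\Delta b+\max\{W_j(k)-d_k,\ m_{jk}+2\delta\},
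$$
$$
Y_j(k+1)\ge\Delta b+\max\{Y_j(k),\,m_{jk}\}-d_k .
$$
Since $d_*+2\delta\le1/(2K)$, (E5) follows at $k+1$.

Return to the original units, and let $\sigma$ be the first quiet time after $N^2r^2$. The work arriving during the extra wait is $o(r)$ in probability. Condition 4 and (E5) give $\|W(\sigma)\|\le R/2$, outside an event of limiting probability at most $CN^2e^{-cN}$.

In all cases $\|W(\sigma)\|/R\le N+2\sup_{t\le\sigma}|X(t)|/R$. By (5) and (C1), the limiting fourth moment of this bound grows at most polynomially in $N$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E\|W(\sigma)\|^2\le R^2/2
$$
for $N$ large and then $R$ large. Since $\mathbb E\sigma\le C_NR^2$, Lemma 1 proves Proposition 3(b). ∎

## Appendix F: Evaluation of the Cone Exponent

By Slepian's inequality, the exponent in (6) is nonincreasing in the correlation $\rho$. Adding a decoder lowers $\rho$ and adds a constraint. Hence $p_N(\alpha)$ is nondecreasing in $N$ and nonincreasing in $\alpha$.

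*One and two decoders.* We have $p_1=1$. For $N=2$ the cone is a wedge of angle $\arccos(-\rho)>\pi/2$, so $p_2=\pi/\arccos(-\rho)<2$.

*Three decoders.* If $\alpha\le1/2$, then $\rho\le1/3$. The cone covers a fraction of the unit sphere equal to the Gaussian orthant probability,
$$
\frac18+\frac{3\arcsin\rho}{4\pi}<0.207 .
$$
The cap $\{\cos\vartheta>1/\sqrt3\}$ covers the larger fraction $(1-1/\sqrt3)/2>0.211$. Its principal Dirichlet eigenvalue is $6$, with eigenfunction $3\cos^2\vartheta-1$. By the spherical Faber–Krahn inequality, caps minimize this eigenvalue at given area. The eigenvalue $p(p+1)$ of our cone therefore exceeds $6$, so $p_3>2$.

*Four decoders.* Ratzkin and Treibergs [12, Theorem 1] consider $N$ independent standard Brownian pursuers that start on one side of an independent standard Brownian target. They prove that the mean capture time is finite if and only if $N\ge4$. The $N$ gaps have correlation $1/2$, so at $\rho=1/2$ we have $p>2$ exactly when $N\ge4$.

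At $\alpha=2/3$ we have $\chi=8$. Thus $\rho=1/2$ for $N=4$ and $\rho=4/7$ for $N=3$. Hence $p_3\le2<p_4$.

*The limit $\alpha\uparrow1$.* By (5), the cone may be taken to be
$$
\big\{(y,z)\in\mathbb R\times\mathbb R^N:\ y>\sqrt{2N/\chi}\,\max_iz_i\big\}.
$$
Its positive harmonic function of degree $p$ is the Dirichlet ground state of the Ornstein–Uhlenbeck operator $-\Delta+v\cdot\nabla$, $v=(y,z)$, with eigenvalue $p$. Therefore
$$
p=\inf_f\frac{\mathbb E|\nabla f|^2}{\mathbb Ef^2}.
$$
Here the gradient has its Euclidean norm, the expectation is standard Gaussian, and $f$ vanishes outside the cone.

Let $\Lambda(a)$ be the same infimum for the half-line $(a,\infty)$. It is continuous and strictly increasing. The eigenfunction $y^2-1$ shows that $\Lambda(1)=2$. We claim that $p\to\Lambda(a)$ whenever $N\to\infty$ and $4N\ln N/\chi\to a^2$ with $a>0$.

For the upper bound, take the ground state of $(a',\infty)$ with $a'>a$. Multiply it by a cutoff that falls linearly from $1$ to $0$ as $\max z_i$ goes from $\sqrt{2\ln N}$ to $\sqrt{2\ln N}+1$. For large $N$ the product vanishes outside the cone. Since $\mathbb P(\max z_i>\sqrt{2\ln N})\to0$, its quotient tends to $\Lambda(a')$.

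For the lower bound, let $f$ be the ground state with $\mathbb Ef^2=1$. The Gaussian logarithmic Sobolev inequality gives $\mathbb E[f^2\ln f^2]\le2p=O(1)$, so the densities $f^2$ are uniformly integrable. For $a'<a$, the event $\sqrt{2N/\chi}\max z_i<a'$ has vanishing probability, and hence vanishing $f^2$-mass. Off that event, $f(\cdot,z)$ vanishes outside $(a',\infty)$. Thus
$$
p\ge\mathbb E(\partial_yf)^2\ge\Lambda(a')\,(1-o(1)).
$$
Letting $a'\to a$ in both bounds proves the claim.

Monotonicity in $N$ now gives $4N_*\ln N_*\sim\chi$. Hence $N_*\sim\chi/(4\ln\chi)$, which is the stated formula. Monotonicity in $\alpha$ gives finiteness for every $\alpha<1$. This proves Proposition 4. ∎
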